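\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{E}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bj}{\mathbf{j}}

\title{Auditing $f$-Differential Privacy with One Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit that runs a private algorithm only once must control the number of
correct guesses about its input, even when these guesses are dependent.
Mahloujifar, Melis and Chaudhuri (2024) achieved this for $f$-differential
privacy through a recursive inequality on the distribution of that number. We
give a short proof of their theorem in full generality. The proof changes one
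random coordinate of the input, swaps the two resulting datasets, and applies
the definition of privacy. It needs no auxiliary trade-off functions, no lemma
about a single canary, and no separate treatment of abstentions. We also prove
the correctness of their numerical tail bound by a single induction.
\end{abstract}

\section{Introduction}

Differential privacy \citep{dwork2006} limits the influence of any one record
on the output of an algorithm. A claim of privacy can fail because of a
mistake in its proof or in the code, and privacy auditing looks for such
failures by attacking the algorithm. To be trusted, an audit must come with a
theorem saying that it rarely rejects a true claim.

Early audits draw their statistical confidence from many runs of the algorithm
\citep{ding2018,jagielski2020,nasr2023}, which is costly when a run trains a
large model. \citet{steinke2023} showed that one run can suffice: the auditor
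randomizes many records, called canaries, and counts how many an attacker
guesses correctly. Their analysis uses a single pair $(\epsilon,\delta)$.
\citet{mmc2024} instead use the whole $f$-DP curve of \citet{dong2019}. Their
main theorem relates the probabilities of $i$ and of $i-1$ correct guesses,
and a numerical algorithm turns this relation into a tail bound.

Subsequent work has studied the limits of one-run audits
\citep{keinan2025,xiang2025} and audits of models that are already trained
\citep{cebere2026}. The latter adapts the original proof of the recursive
inequality. That proof, the simplest earlier one we know of, passes through an
implicitly defined transform of $f$, a bound for one canary in terms of the
transform, a proof that the transform is concave, and an average over
permutations. In this work we obtain the same inequality directly from the
definition of $f$-DP. The statements we prove are due to \citet{mmc2024}; our
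contribution is the proofs.

\paragraph{Technical overview:}
Run the attack on a uniform dataset $\bu$. Then form a neighbor $\bu'$ by
changing the symbol at a random position $\bj$, and grade the same guesses
against both datasets. Say that the guesses \emph{pass} for a dataset if they
are right at position $\bj$ and their total score lies in a given set $T$.
\begin{enumerate}
\item The two datasets are exchangeable neighbors. Hence the probability of
passing for $\bu$ is at most $1-f$ evaluated at the probability of passing for
$\bu'$.
\item Passing for $\bu$ requires $\bj$ to land on a correct guess. Passing for
$\bu'$ requires the change to repair a wrong guess, which raises the score by
one. Counting these possibilities gives the two sides of the theorem.
\end{enumerate}

These tools are standard. Resampling a random coordinate is a basic
construction of an exchangeable pair \citep{stein1986}, and swapping a record
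with its replacement is the usual way to derive generalization from stability
\citep{bousquet2002}. Averaging $f$-DP guarantees by Jensen's inequality
appears in \citet{wang2023} and \citet{kulynych2025}, as well as in the
original proof. What we add is the choice of a test for which one such
comparison is already the whole theorem.

Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:main} states
the theorem and the resulting audit, and then proves the theorem.
Section~\ref{sec:compare} compares the argument with the original.

\section{$f$-differential privacy and audits}\label{sec:defs}

We fix integers $k\ge2$ and $m\ge1$. A dataset is a vector in $[k]^m$, where
$[k]=\{1,\dots,k\}$. Two datasets are \emph{neighbors} if they differ in
exactly one coordinate.

\paragraph{Notation}
A \emph{trade-off function} is a convex, non-increasing function
$f\colon[0,1]\to[0,1]$ with $f(x)\le 1-x$. We write $\bar f=1-f$, so that
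$\bar f$ is nonnegative, non-decreasing and concave.

\begin{definition}[\citealp{dong2019}]
A randomized mechanism $M\colon[k]^m\to\Theta$ is \emph{$f$-DP} if
\[
\Pr[M(x)\in S]\le \bar f\big(\Pr[M(x')\in S]\big)
\]
for every ordered pair of neighbors $x,x'$ and every measurable
$S\subseteq\Theta$.
\end{definition}

As usual, $A\circ M$ is then $f$-DP for any randomized map $A$. Indeed, for
fixed coins of $A$ this is the definition applied to a preimage, and concavity
of $\bar f$ lets us average over the coins.

\subsection{Guessing games}

In a guessing game, an adversary sees the output of $M$ and tries to recover
each coordinate of the input. The symbol $\bot$ denotes an abstention.

\begin{definition}\label{def:game}
Let $1\le c'\le m$. An \emph{adversary with at most $c'$ guesses} is a
randomized map $A\colon\Theta\to([k]\cup\{\bot\})^m$ whose output always has
at most $c'$ entries other than $\bot$. The \emph{score} of guesses $y$ against
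a dataset $x$ is
\[
s(x,y)=\big|\{j\in[m]: y_j=x_j\}\big|.
\]
The game draws $\bu$ uniformly from $[k]^m$ and sets $\bv=A(M(\bu))$. We write
$p_i=\Pr[s(\bu,\bv)=i]$.
\end{definition}

Membership inference is the case $k=2$, where each coordinate records whether
a canary was used in training. In the reconstruction game, each coordinate
selects one of $k$ candidate records.

\section{Consequences of $f$-DP for the number of correct guesses}
\label{sec:main}

We first state the main theorem and explain how it yields an audit. The proof
is in Section~\ref{sec:proof}. References to numbered results of
\citet{mmc2024} are to the arXiv version of October 2024.

\begin{theorem}[\citealp{mmc2024}, Theorem 9]\label{thm:main}
Consider the guessing game for an $f$-DP mechanism $M\colon[k]^m\to\Theta$ and
an adversary $A$ with at most $c'$ guesses. Every set $T\subseteq[c']$
satisfies
\[
\sum_{i\in T}\frac{i}{m}\,p_i\;\le\;
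\bar f\bigg(\frac{1}{k-1}\sum_{i\in T}\frac{c'-i+1}{m}\,p_{i-1}\bigg).
\]
\end{theorem}

Thus high scores can be likely only if slightly lower scores are likely too.
Since the probabilities sum to one, this limits the upper tail.

\subsection{Bounding the tail numerically}

Algorithm~\ref{alg:tail}, which is Algorithm~3 of \citet{mmc2024}, carries out
this reasoning. As $\bar f$ need not be invertible, we set
$\bar f^{-1}(y)=\inf\{x\in[0,1]:\bar f(x)\ge y\}$, with value $1$ if the set is
empty.

\begin{algorithm}[ht]
\caption{Certifying that a score of at least $c$ has probability at most $\tau$}
\label{alg:tail}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $f$, $k$, integers $1\le c\le c'\le m$, and
$\tau\in(0,1)$.
\State $r_c\gets \tau c/m$ and $h_c\gets\tau(c'-c)/m$
\For{$i=c-1,\dots,0$}
  \State $h_i\gets(k-1)\,\bar f^{-1}(r_{i+1})$
  \State $r_i\gets r_{i+1}+\frac{i}{c'-i}\,(h_i-h_{i+1})$
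\EndFor
\State \Return True if $r_0+h_0\ge c'/m$, and False otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{mmc2024}, Theorem 10]\label{thm:tail}
In the setting of Theorem~\ref{thm:main}, if Algorithm~\ref{alg:tail} returns
True, then $\Pr[s(\bu,\bv)\ge c]\le\tau$.
\end{theorem}

Appendix~\ref{app:proofs} gives a short proof. To audit, fix $c'$ and $\tau$,
play the game once, and reject $f$ if the algorithm returns True on the
observed score. Applying Theorem~\ref{thm:tail} to the least score that causes
rejection, if there is one, shows that a true claim is rejected with
probability at most $\tau$.

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q_x$ be the distribution of $A(M(x))$. For a dataset $x$ and a position
$j$, define the set of passing guesses
\[
S(x,j)=\{\,y:\ y_j=x_j\ \text{ and }\ s(x,y)\in T\,\}.
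\]
Using fresh randomness, draw $\bj$ uniformly from $[m]$, and obtain $\bu'$ from
$\bu$ by replacing $\bu_{\bj}$ with a uniformly random \emph{different} symbol.
Given $(\bu,\bu',\bj)$, the guesses $\bv$ still have distribution $Q_{\bu}$.

\emph{Swapping.} The triple $(\bu,\bu',\bj)$ is uniform over all $(x,x',j)$
such that $x$ and $x'$ differ exactly at $j$, so it has the same distribution
as $(\bu',\bu,\bj)$. Using this symmetry, then $f$-DP, then Jensen's
inequality, we get
\begin{equation}\label{eq:swap}
\begin{aligned}
\Pr[\bv\in S(\bu,\bj)]
&=\E\big[Q_{\bu}(S(\bu,\bj))\big]
 =\E\big[Q_{\bu'}(S(\bu',\bj))\big]\\
&\le\E\big[\bar f\big(Q_{\bu}(S(\bu',\bj))\big)\big]
 \le\bar f\big(\Pr[\bv\in S(\bu',\bj)]\big).
\end{aligned}
\end{equation}

\emph{Counting.} Condition on $(\bu,\bv)$. We have $\bv\in S(\bu,\bj)$ exactly
when the score $s(\bu,\bv)$ is some $i\in T$ and $\bj$ lands on one of the $i$
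correct guesses. Therefore
\begin{equation}\label{eq:left}
\Pr[\bv\in S(\bu,\bj)]=\sum_{i\in T}\frac{i}{m}\,p_i .
\end{equation}
If $\bv\in S(\bu',\bj)$, then $\bv_{\bj}=\bu'_{\bj}\ne\bu_{\bj}$, so the change
has repaired a wrong guess and raised the score by one. Hence $s(\bu,\bv)=i-1$
for some $i\in T$. At that score there are at most $c'-i+1$ wrong guesses, and
each is repaired with probability $\frac1m\cdot\frac1{k-1}$. Therefore
\begin{equation}\label{eq:right}
\Pr[\bv\in S(\bu',\bj)]\le\frac1{k-1}\sum_{i\in T}\frac{c'-i+1}{m}\,p_{i-1}.
\end{equation}
The right side is at most $c'/m\le1$. Since $\bar f$ is non-decreasing,
substituting \eqref{eq:left} and \eqref{eq:right} into \eqref{eq:swap} proves
the theorem.
\end{proof}

\section{Comparison with \citet{mmc2024}}\label{sec:compare}

\paragraph{The main theorem:}
The original proof introduces the transform
\[
f'_k(x)=\sup\Big\{\alpha:\ \alpha+f\Big(\frac{x-\alpha}{k-1}\Big)\le1\Big\}.
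\]
Its Lemma~11, which builds on \citet{hayes2023}, bounds the probability that
an event occurs and the first canary is guessed correctly by $f'_k$ of the
probability of the event. Its Proposition~12 shows that $f'_k$ is increasing
and concave. The proof then splits each $p_i$ according to the first guess,
applies the lemma to one part, averages over permutations, applies Jensen's
inequality to $f'_k$, and double counts. This gives $L\le f'_k\big(L+(k-1)B\big)$,
where $L$ and $B$ are the right sides of \eqref{eq:left} and \eqref{eq:right}.
Finally, it unwinds the definition of $f'_k$ to reach $L\le\bar f(B)$.

The transform arises because success is compared with an event that contains
it, which puts $L$ on both sides. We compare the disjoint events of passing for
$\bu$ and passing for $\bu'$, so $\bar f$ applies directly. The transform, the
lemma, the proposition, the split and the final inversion are then
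unnecessary. What survives from the original is its idea of symmetrizing over
the canaries, here the choice of $\bj$, and the counts behind the coefficients.

\paragraph{Dependence and abstentions:}
The original lemma is stated for events determined by the output of $M$, but
is applied to events that also involve the other canaries, which requires an
extension. In \eqref{eq:swap}, privacy is applied with both datasets fixed, so
the test may depend on all of their coordinates. The original proof also
passes to an adversary that marks exactly $c'$ positions. In our proof the
budget enters only as an upper bound on the number of wrong guesses.

\paragraph{The numerical bound:}
The original proof of Theorem~\ref{thm:tail} uses two inductive lemmas about
doubly indexed families of functions, including their monotonicity in the
initial values and in $\tau$. We keep its two weighted tail sums, but first
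rescale the $p_i$ so that the tail has mass exactly $\tau$. One induction then
suffices.

\section{Conclusions and limitations}

The recursive inequality behind one-run $f$-DP auditing is the privacy
guarantee for one test, averaged over a random pair of neighboring datasets.
Our proof covers every alphabet size, trade-off function, guess budget and set
$T$ allowed by the original theorem. It leaves the audit itself unchanged, and
so does not narrow the gap between empirical and theoretical privacy. Like the
original statement, it assumes a uniform input. For other input distributions,
the pair $(\bu,\bu')$ constructed here need not be exchangeable.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Suppose that $\sum_{\ell\ge c}p_\ell>\tau$. We show that the algorithm returns
False. Put $\lambda=\tau/\sum_{\ell\ge c}p_\ell<1$, and for $0\le i\le c$ define
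\[
R_i=\lambda\sum_{\ell=i}^{c'}\frac{\ell}{m}\,p_\ell,
\qquad
H_i=\lambda\sum_{\ell=i}^{c'}\frac{c'-\ell}{m}\,p_\ell .
\]
For $0\le i<c$, let $w_i=i/(c'-i)$, which is nonnegative and increasing in $i$.
Then
\begin{equation}\label{eq:rec}
R_{i+1}\le\bar f\Big(\frac{H_i}{k-1}\Big),
\qquad
R_i=R_{i+1}+w_i\,(H_i-H_{i+1}).
\end{equation}
The identity follows from the definitions. The inequality is
Theorem~\ref{thm:main} with $T=\{i+1,\dots,c'\}$, combined with
$\lambda\bar f(x)\le\bar f(\lambda x)$, which holds because $\bar f$ is concave
and $\bar f(0)\ge0$.

Consider the gaps $a_i=R_i-r_i$ and $b_i=H_i-h_i$. We prove by downward
induction that
\begin{equation}\label{eq:inv}
b_i\ge0\quad\text{and}\quad a_i\ge w_ib_i
\qquad\text{for } i=c-1,\dots,0 .
\end{equation}
At the start of step $i$ we have
\[
a_{i+1}\ge0\quad\text{and}\quad a_{i+1}\ge w_ib_{i+1}.
\]
For $i=c-1$, this is because $R_c\ge\tau c/m$ and $H_c\le\tau(c'-c)/m$, that
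is, $a_c\ge0\ge b_c$. For smaller $i$, it follows from \eqref{eq:inv} at $i+1$
and $w_{i+1}\ge w_i\ge0$.

The first of these two inequalities gives
$r_{i+1}\le R_{i+1}\le\bar f(H_i/(k-1))$, and so
$h_i=(k-1)\bar f^{-1}(r_{i+1})\le H_i$. Thus $b_i\ge0$. Subtracting the update
rule for $r_i$ from the identity in \eqref{eq:rec}, and using the second
inequality, gives
\[
a_i=(a_{i+1}-w_ib_{i+1})+w_ib_i\ge w_ib_i .
\]
This proves \eqref{eq:inv}. In particular $a_0,b_0\ge0$, so
\[
r_0+h_0\le R_0+H_0=\lambda\,\frac{c'}{m}<\frac{c'}{m},
\]
and the algorithm returns False.
\end{proof}

\end{document}
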